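# Minimax Robust Off-Policy Evaluation under Subcovariate Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust off-policy evaluation becomes less conservative when an expert names the state features that may shift and the conditional law of the others is held fixed. We determine how accurately the resulting worst-case value can be estimated for KL uncertainty sets. We first prove a sharp error bound for the plug-in estimator of Singh et al. (2022). We then show that this estimator is suboptimal, because it mistakes sampling noise for differences between subpopulations. With $K$ values of the shifting features and horizon $H$, it can need about $\sqrt{K/H}$ times more samples than necessary. We construct a debiased estimator that avoids this loss. Lower bounds match our upper bounds up to logarithmic factors, outside narrow parameter windows, both with and without a lower bound on subpopulation probabilities. Without such a bound, the uniform $n^{-1/2}$ rate stated by Singh et al. is impossible for every estimator.

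## 1 Introduction

A treatment policy is often assessed on data from one hospital and then used in another. Robust off-policy evaluation (OPE) allows for this by reporting the policy's worst value over a set of plausible environments. The ROPE framework of Singh, Joshi, Doshi-Velez and Lakkaraju [15] keeps this set small through expert input. Only the marginal law of some named features of the next state may change.

Their main theorem concerns KL uncertainty sets and $n$ samples per state-action pair. With $H=1/(1-\gamma)$, it states that robust dynamic programming on the empirical model has error $\tilde O(|\mathcal S|H^2/\sqrt n)$.

Later work gives sharper bounds when the whole next-state law may shift. Those bounds do not cover ROPE, where the adversary reweights *conditional means that must themselves be estimated*. An adversary facing noisy means favors the subpopulations whose noise happens to be negative. The resulting bias accumulates over the horizon.

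We quantify this bias and show how to remove it. Our contributions are as follows.

- We bound the plug-in error for every radius, with only logarithmic explicit dependence on $|\mathcal S|$. Small probabilities are restricted only in the marginal of the shifting features (Theorem 1).
- We prove that the bias term in this bound is attained (Theorem 2).
- We give a debiased estimator whose error is smaller by a polynomial factor (Theorem 3).
- We identify the minimax error, including for the unrestricted class of [15] (Theorem 4). This also shows that the theorem in [15] needs an additional assumption.

## 2 Related work

**Robust MDPs.** Finite-sample bounds for KL balls around the whole transition law appear in [21, 19, 13, 11]. The strongest we know is due to Wang, Deng, Bastian and Zou [17]. For radius $\delta<1$ and smallest positive transition probability $p$, they learn an $\varepsilon$-optimal policy from
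$$\tilde O\big(\varepsilon^{-2}H^3(1+\min\{e^{\delta/p},\sqrt\delta/p\}+\sqrt\delta H)\big)$$
samples per pair. Their uncertainty set is the special case of ours in which all features shift.

We study evaluation rather than policy learning. For evaluation, after a burn-in of $\tilde O(1/p)$ samples, our results replace the factor in parentheses by $1+\delta\min\{1,\delta H\}/p+\delta H$, where $p$ now refers only to a marginal. Like [14, 17], we control errors through variances under worst-case transitions. Bennett et al. [3] study efficient OPE under bounded density ratios on the whole transition law.

**Marginal shifts.** Worst-case subpopulation performance in one-step problems is studied in [5, 8, 16], mainly for CVaR sets. Rare outcomes are known to make worst-case expectations hard to estimate for slowly growing divergences such as KL [6, 10]. Our lower bound (3) is a sequential form of that effect.

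**Functional estimation.** We use the Poisson estimator of an exponential [4], truncation of the dual variable as in [10], and the small-radius expansion of KL balls [9]. The analysis also uses the total-variance argument of [2] and the leave-one-state-out idea of [1]. One lower bound uses moment matching [18], which [20] applied to conditional means with discrete covariates. To our knowledge, the minimax rates for subcovariate sets and the polynomial gap between the plug-in and optimal errors are new.

## 3 Preliminaries

**Notation.** For a law $\mu$, write $\mu[f]$ for the mean of $f$ and $\|f\|_\mu=\mu[f^2]^{1/2}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

### 3.1 Worst-case expectations

For $\delta>0$, let
$$\mathcal B(\mu)=\{\nu:\mathrm{KL}(\nu\|\mu)\le\delta\},\qquad \rho_\mu(f)=\min_{\nu\in\mathcal B(\mu)}\nu[f].$$
Convex duality [7] gives
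$$\rho_\mu(f)=\sup_{\lambda>0}G(\lambda),\qquad G(\lambda)=-\lambda\log\mu[e^{-f/\lambda}]-\lambda\delta. \tag{1}$$

### 3.2 MDPs with subcovariate shifts

The state space $\mathcal S=\mathcal S^1\times\mathcal S^2$ and the action space $\mathcal A$ are finite. We call the $K=|\mathcal S^1|$ values of the shifting features *cells*. The discount factor is $\gamma\in[1/2,1)$, the policy $\pi$ may be randomized, and the rewards $r(s,a)\in[0,1]$ are known.

For a pair $x=(s,a)$, let $(Z,W)\sim P_x$ be the next state and let $\mu_x$ be the law of $Z$. For $U:\mathcal S\to\mathbb R$, put
$$\rho_x(U)=\rho_{\mu_x}(m),\qquad m(z)=\mathbb E_x[U(Z,W)\mid Z=z].$$
The robust value $V$ of [15] is the fixed point of
$$\mathcal TU(s)=\sum_a\pi(a|s)\,\big(r(s,a)+\gamma\rho_{s,a}(U)\big).$$

We observe $n\ge4$ independent draws from each $P_x$. The *plug-in estimator* $\hat V$ is the robust value of the empirical model. For a failure probability $\alpha\in(0,1)$, let $L=\log(4n|\mathcal S||\mathcal A|/\alpha)$. Estimating the rewards from a separate sample of the same size would add $CH\sqrt{L/n}$, which all our upper bounds absorb.

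## 4 Our Framework

For $0\le p\le1/4$, let $\mathcal M(p)$ be the class of models in which each $\mu_x(z)$ is either zero or at least $p$. The law of $W$ given $Z$ is arbitrary. The class $\mathcal M(0)$ contains all models and is the setting of [15]. Define
$$d=\min\{\delta,1\},\qquad \beta=\delta e^\delta\,\mathbf 1\{p/8<\delta<\log(2/p)\}.$$

### 4.1 Robust OPE with the plug-in model

**Theorem 1 (Plug-in error).** *For any model in $\mathcal M(p)$, if $np\ge CL$, then with probability at least $1-\alpha$,*
$$\|\hat V-V\|_\infty\le C\sqrt{\frac Ln\Big(H^3+\beta H^4+\frac{dH^3}{p}\Big)}.$$

The proof is in Appendix B. The first term is the non-robust rate. The last term cannot be improved for this estimator.

**Theorem 2 (Plug-in bias).** *Let $K\ge\lfloor1/p\rfloor$, $|\mathcal S^2|\ge3$, $Cp\le\delta\le1/H$, $n\ge CH$ and $np\ge C\log n$. There is a model in $\mathcal M(p)$, with a reward, a policy and a state $s_0$, such that with probability at least $1/2$,*
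$$V(s_0)-\hat V(s_0)\ge c\sqrt{\delta H^3/(np)}.$$

In this model, built in Appendix D, no admissible shift changes the value. All the pessimism that the plug-in estimator reports comes from noise.

### 4.2 Debiased robust OPE

Theorem 4 will show that the plug-in bound is optimal when $\delta H$ is at least a constant, so we now consider smaller radii. Define the *robustness penalty* $\psi_x(U)=P_x[U]-\rho_x(U)\ge0$. Then $V$ is the ordinary value of $\pi$ for the reward $r-\gamma\psi(V)$. We alternate between estimating the penalty and evaluating the policy.

**Algorithm 1 (Debiased robust OPE).**

1. Let $T=\lceil\log_2n\rceil$, and let $J$ be the smallest odd integer above $CL$. Split the samples of each pair into $2T$ folds, each made of $J$ batches of size $k+1$, with $k$ maximal. If $k<1$, return $0$.
2. Set $V_0=0$. For $t=0,\dots,T-1$:
   - From a fresh fold, compute an estimate $\hat\psi_x$ of $\psi_x(V_t)$ for every $x$.
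   - From another fresh fold, form the empirical kernel. Let $V_{t+1}$ be the ordinary value of $\pi$ under this kernel and the reward $r-\gamma\hat\psi$.
3. Return $\tilde V$, obtained by clipping $V_T$ to $[0,H]$.

We give two versions of $\hat\psi_x$. Write $U=V_t$, $Y=U(Z,W)$ and $B=2\|U\|_\infty$. If $B=0$, set $\hat\psi_x=0$.

**Version (a): frequently observed cells.** In each batch, set aside one observation $Y_0$. Among the other $k$, let $Y_{z,1},\dots,Y_{z,N_z}$ be those in cell $z$. Draw independent $I_z\sim\mathrm{Poisson}(N_z/4)$ and put
$$\hat\Phi(\lambda)=\sum_{z:N_z>0}\frac{N_z}{k}\prod_{j=1}^{\min\{I_z,N_z\}}\Big(1-\frac{4(Y_{z,j}-Y_0)}{\lambda N_z}\Big),\qquad \hat G(\lambda)=Y_0-\lambda\log\hat\Phi(\lambda)-\lambda\delta.$$
Set $\hat G(\lambda)=0$ if $\hat\Phi(\lambda)\le0$. Apart from the rare truncation at $N_z$, each product is unbiased for $e^{-(m(z)-Y_0)/\lambda}$.

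Let $\lambda_0=C_0B/\sqrt{kp}$ for a large universal constant $C_0$, and let $\bar Y$ be the mean of $Y$ over the fold. Set
$$\hat\psi_x=\bar Y-\max_{\lambda\in\{\lambda_0,2\lambda_0,\dots,k^2\lambda_0\}}\ \operatorname*{median}_{\text{batches}}\hat G(\lambda).$$

**Version (b): arbitrary cells.** If $KH>k$, set $\hat\psi_x=0$. Otherwise, compute in each batch the standard deviation $\hat\tau$ of the empirical cell means under the empirical cell frequencies. Set $\hat\psi_x=\sqrt{2\delta}\,\operatorname{median}\hat\tau$.

**Theorem 3 (Debiased error).** *Let $\delta H\le1/200$. Each of the following holds with probability at least $1-\alpha$.*

*(a) For any model in $\mathcal M(p)$ with $np\ge CL^3$, version (a) satisfies*
$$\|\tilde V-V\|_\infty\le CL\sqrt{\frac1n\Big(H^3+\frac{\delta^2H^4}{p}\Big)}.$$

*(b) For any model, version (b) satisfies*
$$\|\tilde V-V\|_\infty\le C\delta H^2+CL\Big(\sqrt{H^3/n}+\sqrt{\delta H^3\min\{1,KH/n\}}\Big).$$

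The proof is in Appendix C. For an example, take $p=1/K$ and $\delta=1/\sqrt{KH}$ with $K\ge CH$. Part (a) gives the non-robust rate $\tilde O(\sqrt{H^3/n})$. By Theorem 2, the plug-in error can be $(K/H)^{1/4}$ times this rate, which is a factor $\sqrt{K/H}$ in sample size.

## 5 Minimax Optimality

Let $\mathfrak R_n(p)$ be the infimum over estimators of the worst expected $\ell_\infty$ error. The worst case is over models in $\mathcal M(p)$, rewards and policies. Take $\alpha=1/n$, and write $\approx$ for equality up to a factor $CL^C$.

**Theorem 4 (Minimax error).** *Let $K\ge3$ and $|\mathcal S^2|\ge3$.*

*(a) Suppose $np\ge CL^3$. If $\delta H>1$, suppose also that $\delta\notin(\frac p8,2p)\cup(\log\frac1{3p},\log\frac2p)$. Then*
$$\mathfrak R_n(p)\approx\min\Bigg\{H,\ \sqrt{\frac1n\Big(H^3+\beta H^4+\frac{d\min\{1,\delta H\}H^3}{p}\Big)}\Bigg\}.$$

*(b) Suppose $np\le c/L^2$, which includes $p=0$. Then for every $\delta>0$,*
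$$\mathfrak R_n(p)\approx\min\Big\{H,\ \sqrt{H^3/n}+\delta H^2+\sqrt{\delta H^3\min\{1,KH/n\}}\Big\}, \tag{2}$$
*and*
$$\mathfrak R_n(p)\ge c\min\{H,\delta H^2\}/\log n. \tag{3}$$

The proof is in Appendix D. In the example above, the optimal error falls by a factor of about $(K/H)^{1/4}$ while $n$ crosses a polylogarithmic window around $K$.

**Remark.** By (3), Theorem 1 of [15] cannot hold with a constant that is uniform over models, even on nine states. The proof of their simulation lemma produces the quantity $\epsilon_P+\sqrt{2\delta}$, whereas the lemma's statement keeps only $\epsilon_P$. Under their hypotheses, the correct order up to logarithms is (2).

## 6 Conclusions and Future Work

Restricting shifts to chosen features changes which estimator should be used. When every cell is observed often, the plug-in model is adequate for $\delta\gtrsim1/H$, and debiasing gives a polynomial gain for $p\ll\delta\ll1/H$.

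We have not determined the logarithmic factors, the rate for $c/L^2<np<CL^3$, or the rate in the two excluded windows of $\delta$. Our lower bounds use the non-shifting features, so they do not claim optimality for joint KL balls. Dependent trajectory data and CVaR sets are natural next cases.

## References

1. A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
2. M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
3. A. Bennett, N. Kallus, M. Oprescu, W. Sun, K. Wang. Efficient and sharp off-policy evaluation in robust Markov decision processes. arXiv:2404.00099.
4. A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
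5. J. Duchi, T. Hashimoto, H. Namkoong. Distributionally robust losses for latent covariate mixtures. *Operations Research*, 2023.
6. J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. arXiv:1810.08750.
7. G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
8. S. Jeong, H. Namkoong. Robust causal inference under covariate shift via worst-case subpopulation treatment effects. COLT, 2020.
9. H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research*, 2016.
10. Y. Li. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.
11. Z. Li, S. Wang, N. Si. Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.
12. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
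13. L. Shi, Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. arXiv:2208.05767.
14. L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
15. H. Singh, S. Joshi, F. Doshi-Velez, H. Lakkaraju. Towards robust off-policy evaluation via human inputs. AIES, 2022.
16. A. Subbaswamy, R. Adams, S. Saria. Evaluating model robustness and stability to dataset shift. AISTATS, 2021.
17. Y. Wang, Z. Deng, N. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
18. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
19. W. Yang, L. Zhang, Z. Zhang. Towards theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. arXiv:2105.03863.
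20. Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
21. Z. Zhou, Z. Zhou, Q. Bai, L. Qiu, J. Blanchet, P. Glynn. Finite-sample regret bound for distributionally robust offline tabular reinforcement learning. AISTATS, 2021.

## Appendix A. Facts used in the proofs

**Hellinger distance.** Let $h^2=h^2(\nu,\mu)=\sum_z(\sqrt{\nu(z)}-\sqrt{\mu(z)})^2$. It is convex in each argument and at most $\min\{\mathrm{KL}(\nu\|\mu),2\}$. In particular, $h^2\le\min\{\delta,2d\}$ on $\mathcal B(\mu)$. We have
$$|\nu[f]-\mu[f]|\le2h\|f\|_\mu+h^2\|f\|_\infty, \tag{F1}$$
$$\big|\|f\|_\nu-\|f\|_\mu\big|\le h\|f\|_\infty, \tag{F2}$$
$$\mu(A)\le\nu(A)\le7h^2\quad\text{if }\nu\ge e\mu\text{ on }A. \tag{F3}$$
For (F1), write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. Fact (F2) is the triangle inequality in $\ell_2$. Fact (F3) follows from $(1-e^{-1/2})^2\ge1/7$.

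**The minimizer.** In (1), $G(0+)$ is the minimum of $f$ on the support of $\mu$, and $G(\infty)=-\infty$. Also $G'(\lambda)=\mathrm{KL}(q_\lambda\|\mu)-\delta$, where $q_\lambda\propto e^{-f/\lambda}\mu$. So if $\rho_\mu(f)>\min f$, some $\lambda>0$ maximizes $G$, and $q_\lambda$ attains $\rho_\mu(f)$.

**Bernstein's inequality** [12, Theorem 3.4]. Let $\xi_i$ be independent centered vectors in a Euclidean space, with $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le v$. Then $\|\sum_i\xi_i\|\le\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$.

We write *w.h.p.* when the failure probability is at most $e^{-C'L}$, where $C'$ can be made arbitrarily large by enlarging the other constants. This permits union bounds over all pairs, cells, rounds and grid points.

## Appendix B. Proof of Theorem 1: error of the plug-in model

We treat the errors in the marginal and in the conditional means separately. We then compare $\hat V$ with two quadratic perturbations of $V$.

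**Notation.** Fix a pair $x$. Write $\mu=\mu_x$, restrict all functions of $z$ to its support, and let $\hat\mu$ be the empirical marginal. Put
$$\kappa=L(1+d/p)/n,\qquad \epsilon=C\sqrt{L/(np)}\le1/4.$$
W.h.p. $|\hat\mu/\mu-1|\le\epsilon$ in every cell, and we work on this event. Note that $\epsilon\sqrt d\le C\sqrt\kappa$.

**Lemma 1 (Marginal error).** *Fix $f$ with $\rho_\mu(f)=0$ and $\|f\|_\infty\le H$. Put $D(\nu)=\sqrt\kappa\|f\|_\nu+H\kappa+H\sqrt{\beta L/n}$. W.h.p.,*

*(i) $\nu[f]\ge-CD(\nu)$ for every $\nu\in\mathcal B(\hat\mu)$;*

*(ii) $\nu[f]\le CD(\nu)$ for some $\nu\in\mathcal B(\hat\mu)$.*

*Proof.* If $\delta\ge\log(2/p)$, both balls contain every law on the support. Then $\min f=0$ and both claims hold.

Otherwise $\omega:=e^\delta L/n\le C\kappa$. With $b=\|f\|_\infty$, it suffices to prove the claims for
$$D'(\nu)=\sqrt\kappa\|f\|_\nu+b\kappa+b\sqrt{\delta\omega}.$$
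Indeed, if $\delta>p/8$, then $\delta\omega=\beta L/n$. If $\delta\le p/8$, every $\nu\in\mathcal B(\hat\mu)$ has $\sqrt{\nu(z)}\ge\sqrt{p/2}-\sqrt\delta\ge\sqrt\delta$, so $b\sqrt\delta\le\|f\|_\nu$. In both cases $D'\le CD$.

Let $q=w\mu$ attain $\rho_\mu(f)$, and take it to be the tilted law of Appendix A when $\min f<0$. Put $A=\{w>e^{1+\delta}\}$ and $w'=we^{-\epsilon\mathbf 1_A}$. Then
$$\mu(A)\le q(A)\le14d,\qquad (1-2\epsilon)q\le w'\hat\mu\le q\ \text{ on }A. \tag{4}$$

*Part (i).* We may assume $\min f<0$. Then $w=e^{\delta-f/\lambda}$ and $A=\{f<-\lambda\}$. For $g=w\mathbf 1_{A^c}$, we claim that
$$\lambda(\max g-\min g)\le Ce^\delta b,\qquad \lambda\sqrt{\operatorname{Var}_\mu g}\le Ce^{\delta/2}(\|f\|_\mu+b\sqrt\delta).$$
If $\lambda\ge b$, then $A$ is empty and $\mu[w]=1$ forces $\delta\le1$. So $g$ is an $(e^2/\lambda)$-Lipschitz function of $f$, which gives the claim. If $\lambda<b$, the claim follows from $0\le g\le e^{1+\delta}$ and
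$$\mu[(g-1)^2]\le\mu(A)+4e^{1+\delta}h^2(q,\mu)\le C\delta e^\delta.$$

Bernstein's inequality now gives, w.h.p.,
$$\lambda(\hat\mu-\mu)[g]\le C(\sqrt\omega\|f\|_\mu+b\sqrt{\delta\omega}+b\omega).$$
For any $\nu\in\mathcal B(\hat\mu)$, this is at most $CD'(\nu)$, because $\|f\|_\mu\le2\|f\|_{\hat\mu}\le2\|f\|_\nu+2b\sqrt\delta$.

By (4), $\hat\mu[w']\le1+(\hat\mu-\mu)[g]$. The variational inequality $\nu[\log w']\le\mathrm{KL}(\nu\|\hat\mu)+\log\hat\mu[w']$ therefore yields
$$\nu[f]\ge-\epsilon\lambda\nu(A)-\lambda(\hat\mu-\mu)[g].$$
Finally, $\lambda\nu(A)\le\sqrt{\nu(A)}\|f\|_\nu\le C\sqrt d\|f\|_\nu$, by (F2) applied to $\mathbf 1_A$ and by (4). This proves (i).

*Part (ii).* Let $Q=\hat\mu[w']\in[1/2,2]$ and $q'=w'\hat\mu/Q$. Note that $q\le Cq'$. We first show that $q'$ is nearly feasible.

Put $\phi(t)=t\log t-(1+\delta)t+1$, so that $\mu[\phi(w)]\le0$. On $A$ we have $\phi(w)\ge0$ and
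$$\phi(w')=e^{-\epsilon}\phi(w)+1-e^{-\epsilon}-\epsilon w'\le e^{-\epsilon}\phi(w).$$
Hence $\hat\mu[\phi(w')]\le(\hat\mu-\mu)[g]$, where now $g=\phi(w)\mathbf 1_{A^c}$.

We have $|g|\le e^\delta$, $g\ge-\delta w$ and $\mu[g]\le0$. Therefore $\mu[|g|]\le2\delta$ and $\mu[g^2]\le2\delta e^\delta$. The inequality $Q\log Q\ge Q-1$ and Bernstein's inequality give, w.h.p.,
$$\mathrm{KL}(q'\|\hat\mu)\le\delta+\hat\mu[\phi(w')]/Q\le\delta+\Delta,\qquad \Delta:=C(\sqrt{\delta\omega}+\omega).$$

Next we bound $q'[f]$, using $q[f]=0$. The function $wf\mathbf 1_{A^c}$ is bounded by $e^{1+\delta}b$, and its second moment under $\mu$ is at most $e^{1+\delta}\|f\|_q^2$. By (4) and Bernstein's inequality, w.h.p.,
$$|q'[f]|\le2\big|(\hat\mu-\mu)[wf\mathbf 1_{A^c}]\big|+4\epsilon\sqrt{q(A)}\|f\|_q\le C(\sqrt\kappa\|f\|_{q'}+b\kappa).$$

Set $t=\Delta/(\delta+\Delta)$ and $\nu=(1-t)q'+t\hat\mu$. By convexity, $\nu\in\mathcal B(\hat\mu)$ and $h^2(\nu,q')\le\Delta$. Applying (F1) to $\hat\mu$ and $q'$ gives
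$$\nu[f]-q'[f]\le\frac{2\Delta}{\sqrt{\delta+\Delta}}\|f\|_{q'}+b\Delta\le C\sqrt\omega\|f\|_{q'}+b\Delta.$$
By (F2), $\sqrt\kappa\|f\|_{q'}\le\sqrt\kappa\|f\|_\nu+b(\kappa+\Delta)$. Together these bounds give $\nu[f]\le CD'(\nu)$. ∎

**Lemma 2 (Conditional error).** *Fix a function $Y$ of the next state with $|Y|\le2H$, and fix $0<\eta\le1/H$. Let $\xi(z)$ be the error of its empirical mean in cell $z$, and let $\sigma^2(z)$ be its conditional variance. W.h.p., for all $\nu\in\mathcal B(\hat\mu)$,*
$$|\nu[\xi]|\le\eta\,\nu[\sigma^2]+C\kappa/\eta.$$

*Proof.* Condition on the cell labels. Each cell has at least $N=np/2$ samples. By Bernstein's inequality, w.h.p. $|\xi|\le(\eta\sigma^2+\Lambda)/2$ in every cell, where $\Lambda=CL/(\eta N)$.

Let $F=\{\eta\sigma^2\le\Lambda\}$. Then $|\xi|\le\eta\sigma^2$ off $F$, and $|\xi|\le\Lambda$ on $F$. Put $v=\hat\mu[\sigma^2\mathbf 1_F]$.

The vector $(\sqrt{\hat\mu(z)}\,\xi(z))_{z\in F}$ is a sum of independent centered vectors, one per sample. Each has norm at most $4H/\sqrt{nN}$, and their second moments sum to at most $v/N$. The scalar and vector Bernstein inequalities give, w.h.p.,
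$$|\hat\mu[\xi\mathbf 1_F]|\le C\Big(\sqrt{\frac{vL}n}+\frac{HL}n\Big),\qquad \|\xi\mathbf 1_F\|_{\hat\mu}\le C\Big(\sqrt{\frac{vL}N}+\frac{HL}{\sqrt{nN}}\Big).$$
Since $d\Lambda\le C\kappa/\eta$, fact (F1) yields
$$|\nu[\xi\mathbf 1_F]|\le C(\sqrt{\kappa v}+\kappa/\eta)\le\eta v/2+C\kappa/\eta.$$
By (F2), $v\le2\nu[\sigma^2\mathbf 1_F]+4d\Lambda/\eta$. Adding the contribution of the cells outside $F$ proves the lemma. ∎

**Proof of Theorem 1.** Let $\eta=\sqrt{\kappa/H}$. If $\eta>1/(4H)$, the theorem follows from $\|\hat V-V\|_\infty\le H$. Assume otherwise, and put $\mathcal E=\kappa/\eta+H\sqrt{\beta L/n}$.

Fix $x$. Write $\rho=\rho_x(V)$, $Y=V-\rho$, $f=\mathbb E_x[Y|Z]$ and $u=\mathbb E_x[Y^2|Z]\ge f^2$. Then
$$V\pm\eta V^2=\rho\pm\eta\rho^2+Y_\pm,\qquad Y_\pm=(1\pm2\eta\rho)Y\pm\eta Y^2.$$
Here $1\pm2\eta\rho\in[1/2,3/2]$ and $|Y_\pm|\le2|Y|$. So $Y_\pm$ has conditional mean $(1\pm2\eta\rho)f\pm\eta u$ and conditional variance at most $4u$.

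Apply Lemma 2 to $Y_\pm$ with parameter $\eta/8$. Its error is at most $\frac\eta2\nu[u]+C\mathcal E$. Apply Lemma 1 to $f$. By the AM–GM inequality, $3/2$ times its error obeys the same bound. The term $\pm\eta\nu[u]$ absorbs both multiples of $\nu[u]$. Hence the empirical operator satisfies
$$\hat\rho_x(V+\eta V^2)\ge\rho+\eta\rho^2-C\mathcal E,\qquad \hat\rho_x(V-\eta V^2)\le\rho-\eta\rho^2+C\mathcal E.$$

By Jensen's inequality and the Bellman equation,
$$\gamma\sum_a\pi(a|s)\rho_{s,a}(V)^2\ge\Big(V(s)-\sum_a\pi(a|s)r(s,a)\Big)^2\ge V(s)^2-2H.$$
With $\mathcal E_1=2\eta H+C\mathcal E$, it follows that
$$\hat{\mathcal T}(V+\eta V^2)\ge V+\eta V^2-\mathcal E_1,\qquad \hat{\mathcal T}(V-\eta V^2)\le V-\eta V^2+\mathcal E_1.$$
The operator $\hat{\mathcal T}$ is monotone and satisfies $\hat{\mathcal T}(U+t)=\hat{\mathcal T}U+\gamma t$ for constants $t$. Iterating gives
$$V+\eta V^2-H\mathcal E_1\le\hat V\le V-\eta V^2+H\mathcal E_1.$$
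Thus $\|\hat V-V\|_\infty\le H\mathcal E_1\le C(\sqrt{\kappa H^3}+H^2\sqrt{\beta L/n})$. ∎

## Appendix C. Proof of Theorem 3: error of the debiased estimator

We first reduce the theorem to a bound on $\hat\psi$ for a fixed function. We then prove that bound for each version.

**Notation.** For $g:\mathcal S\times\mathcal A\to\mathbb R$, let $\bar g(s)=\sum_a\pi(a|s)g(s,a)$. Let $Rg=(I-\gamma P^\pi)^{-1}\bar g$ be the ordinary value of the reward $g$. Define the seminorm $\|g\|_R=\|R|g|\|_\infty$, so that
$$\|Rg\|_\infty\le\|g\|_R\le H\|g\|_\infty.$$
Let $\sigma_x(U)$ be the standard deviation of $U$ under $P_x$.

**Remark 1 (Total variance).** For $U=Rg$, Jensen's inequality gives
$$\gamma^2\,\overline{\sigma^2(U)}\le\gamma P^\pi U^2-(U-\bar g)^2\le(\gamma P^\pi-I)U^2+2\|U\|_\infty\overline{|g|}.$$
Applying $(I-\gamma P^\pi)^{-1}$ and then the Cauchy–Schwarz inequality, we obtain
$$\gamma\|\sigma(Rg)\|_R\le\sqrt{2H}\,\|g\|_R. \tag{5}$$

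**Remark 2 (Contraction).** The map $\psi_x$ is a maximum of linear maps, so it is subadditive. Applying (F1) to the centered conditional mean gives
$$\psi_x(U)\le2\sqrt\delta\,\sigma_x(U)+2\delta\|U\|_\infty. \tag{6}$$
By (5) and $\delta H\le1/200$,
$$\gamma\|\psi(Rg)-\psi(Rg')\|_R\le(2\sqrt{2\delta H}+2\delta H)\|g-g'\|_R\le\tfrac14\|g-g'\|_R. \tag{7}$$

**Lemma 3 (Reduction).** *Suppose that for each fixed $U$ and $x$, w.h.p. $|\hat\psi_x-\psi_x(U)|\le a_1\sigma_x(U)+a_2\|U\|_\infty$. Put $\chi=a_1\sqrt H+a_2H+\sqrt{H/k}$. Then w.h.p. $\|\tilde V-V\|_\infty\le CH\chi$.*

*Proof.* Because of the clipping, we may assume $\chi\le c$.

First fix a reward $g$, and let $U$ be its value under the empirical kernel $\hat P$ of one fold. Then $U=R(g+\zeta)$, where $\zeta_x=\gamma(\hat P_x-P_x)[U]$.

Fix $x=(s,a)$. The empirical Bellman equations at states other than $s$ express $U$ as an affine function of $U(s)$. So $U$ lies in a linear space of dimension at most two that is independent of the samples at $x$. Equip this space with the norm $\mathcal N(U')=\sigma_x(U')/\sqrt k+\|U'\|_\infty/k$. By Auerbach's lemma, it has a basis of unit vectors in which the coordinates of every $U'$ are at most $\mathcal N(U')$ in absolute value.

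The fold has at least $kL$ samples. Bernstein's inequality for the basis vectors therefore gives $|\zeta_x|\le C\mathcal N(U)$ w.h.p. By (5), $\|\zeta\|_R\le C\chi\|g+\zeta\|_R$. Rearranging,
$$\|\zeta\|_R\le C\chi\|g\|_R. \tag{8}$$

Now let $g^*=r-\gamma\psi(V)$, so that $V=Rg^*$. Since $\psi\ge0$ and $R(\gamma\psi(V))=Rr-V\le H$, we have $\|g^*\|_R\le2H$.

Write $V_t=Rg_t$, with $g_0=0$ and $g_{t+1}=r-\gamma\hat\psi+\zeta$. Put $E_t=\|g_t-g^*\|_R$. The folds are fresh, so the hypothesis and (8) apply conditionally on the past. By (5) and (7),
$$\|r-\gamma\hat\psi-g^*\|_R\le E_t/4+C\chi(E_t+2H).$$
Combining this with (8) and $\chi\le c$ gives $E_{t+1}\le E_t/2+CH\chi$. Hence $\|V_T-V\|_\infty\le E_T\le2H/n+CH\chi\le CH\chi$. ∎

In the next two lemmas, fix $U$ and $x$. Write $\mu=\mu_x$, $\sigma=\sigma_x(U)$ and $m=\mathbb E_x[U|Z]$.

**Lemma 4 (Version (a)).** *For a model in $\mathcal M(p)$ with $kp\ge CL$, w.h.p.*
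$$|\hat\psi_x-\psi_x(U)|\le C\mathcal E_2,\qquad \mathcal E_2=\frac\sigma{\sqrt k}+B\Big(\frac\delta{\sqrt{kp}}+\sqrt{\frac\delta k}+\frac1k\Big).$$

*Proof.* Let $G$ be the dual objective (1) for $m$. Fix $\lambda\ge\lambda_0$ and define
$$\Phi=\mu[e^{-(m-Y_0)/\lambda}],\qquad w=\frac{e^{-m/\lambda}}{\mu[e^{-m/\lambda}]},\qquad t=h^2(w\mu,\mu),\qquad \Delta_\lambda=\rho_x(U)-G(\lambda)\ge0.$$

*Step 1: variance in one batch.* Let $\Omega$ be the event that $N_z\ge kp/2$ throughout the support. By Chernoff bounds, with probability at least $0.95$, both $\Omega$ holds and $I_z\le N_z$ for all $z$. We may therefore extend each cell's sample by fictitious independent draws and analyze the untruncated products.

For i.i.d. $X_j$ and an independent $I\sim\mathrm{Poisson}(a)$, we have $\mathbb E\prod_{j\le I}X_j=e^{a(\mathbb EX_1-1)}$. Apply this to the factors and to their squares, conditionally on the counts and $Y_0$. The product in cell $z$ has mean $e^{-(m(z)-Y_0)/\lambda}$. Its variance divided by its squared mean is
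$$\exp\Big(\frac{4u(z)}{\lambda^2N_z}\Big)-1,\qquad u(z)=\mathbb E[(Y-Y_0)^2\mid Z=z,Y_0]\le B^2.$$
On $\Omega$ the exponent is at most $8/C_0^2\le1$, so this ratio is at most $8u(z)/(\lambda^2N_z)$.

The products are conditionally independent, and the conditional mean of $\hat\Phi/\Phi$ is $\sum_zN_zw(z)/k$. Hence
$$\mathbb E\big[(\hat\Phi/\Phi-1)^2\mathbf 1_\Omega\big]\le\frac1k\Big(\operatorname{Var}_\mu w+\frac8{\lambda^2}\mathbb E\,\mu[w^2u]\Big).$$

By (F3), $\mu[w^2\mathbf 1_{w>e}]\le49t^2/p$. Since $\mathbb E\,\mu[u]=2\sigma^2$, we get
$$\mathbb E\,\mu[w^2u]\le C(\sigma^2+B^2t^2/p),\qquad \operatorname{Var}_\mu w\le C(t+t^2/p).$$
If $\lambda>B$, then $w$ is an $(e/\lambda)$-Lipschitz function of $m$, and we use $\operatorname{Var}_\mu w\le e^2\sigma^2/\lambda^2$ instead. By Chebyshev's inequality, with probability at least $0.9$,
$$\lambda|\hat\Phi/\Phi-1|\le C_1\Big(\frac\sigma{\sqrt k}+\frac{Bt}{\sqrt{kp}}+\min\{\lambda,B\}\sqrt{\frac tk}\Big), \tag{9}$$
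where $C_1$ does not depend on $C_0$.

The right side of (9) is at most $C_1\lambda(3/C_0+\sqrt{2/k})$. This is at most $\lambda/2$ when $C_0$ and $k$ are large. So $|\hat G(\lambda)-G(\lambda)|$ is at most twice the right side of (9).

*Step 2: a large variance forces a large dual gap.* Since $\mu[\sqrt w]=1-t/2$,
$$\rho_x(U)\ge G(2\lambda)=G(\lambda)-\lambda\delta-2\lambda\log(1-t/2)\ge G(\lambda)+\lambda(t-\delta).$$
Thus $t\le\delta+\Delta_\lambda/\lambda$, which gives
$$\frac{Bt}{\sqrt{kp}}\le\frac{B\delta}{\sqrt{kp}}+\frac{\Delta_\lambda}{C_0},\qquad \min\{\lambda,B\}^2\,t\le B^2\delta+B\Delta_\lambda.$$
For large $C_0$, the AM–GM inequality now yields, with probability at least $0.9$,
$$|\hat G(\lambda)-G(\lambda)|\le\Delta_\lambda/2+C\mathcal E_2. \tag{10}$$
By Hoeffding's inequality over the batches, w.h.p. the medians satisfy (10) at every grid point.

*Step 3: the grid.* The function $G(\lambda)+\lambda\delta$ is nondecreasing. By Hoeffding's lemma, it lies in $[\mu[m]-B^2/(8\lambda),\,\mu[m]]$. So rounding any $\lambda\le k^2\lambda_0$ up to the grid lowers $G$ by at most $\lambda_0\delta$. Replacing a larger $\lambda$ by $k^2\lambda_0\ge kB$ lowers $G$ by at most $B/(8k)$.

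Some grid point therefore has $\Delta_\lambda\le C\mathcal E_2$. By (10), the largest median is within $C\mathcal E_2$ of $\rho_x(U)$. Finally, Bernstein's inequality gives $|\bar Y-P_x[U]|\le C\mathcal E_2$ w.h.p. ∎

**Lemma 5 (Version (b)).** *If $KH\le k$, then w.h.p. $|\hat\psi_x-\psi_x(U)|\le CB(\delta+\sqrt{\delta K/k})$.*

*Proof.* Let $f=m-\mu[m]$ and $\tau=\|f\|_\mu$. We first show that $|\psi_x(U)-\sqrt{2\delta}\,\tau|\le2\delta B$. This is clear if $\tau=0$. Otherwise put $\lambda=B+\tau/\sqrt{2\delta}$.

Bernstein's moment generating function bound and (1) give
$$\psi_x(U)\le\frac{\tau^2}{2(\lambda-B)}+\lambda\delta=\sqrt{2\delta}\,\tau+\delta B.$$
For the other direction, take $\nu=(1-f/\lambda)\mu$. On $[-1,1]$ we have $(1+y)\log(1+y)-y\le(y^2+|y|^3)/2$. Hence
$$\mathrm{KL}(\nu\|\mu)\le\delta(1-B/\lambda)^2(1+B/\lambda)\le\delta.$$
So $\psi_x(U)\ge\tau^2/\lambda\ge\sqrt{2\delta}\,\tau-2\delta B$.

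In one batch, let $\hat m$ and $\hat\mu$ be the empirical cell means and frequencies. The triangle inequality and (F2) give
$$|\hat\tau-\tau|\le\|\hat m-m\|_{\hat\mu}+Bh(\hat\mu,\mu).$$
Each term has second moment at most $B^2K/k$. Chebyshev's inequality and the median over batches complete the proof. ∎

**Proof of Theorem 3.** If $k<H$, then $n\le CHL^2$ and both bounds are trivial. Otherwise $k\ge cn/L^2$, and we apply Lemma 3.

For (a), Lemma 4 gives $a_1=C/\sqrt k$ and $a_2=C(\delta/\sqrt{kp}+\sqrt{\delta/k}+1/k)$. Since $\delta H\le1$ and $H\le k$,
$$H\chi\le C\big(\sqrt{H^3/k}+\delta H^2/\sqrt{kp}\big).$$

For (b), use (6) when $KH>k$, and use Lemma 5 otherwise. In both cases,
$$H\chi\le C\big(\sqrt{H^3/k}+\delta H^2+\sqrt{\delta H^3\min\{1,KH/k\}}\big).$$
Substituting $k\ge cn/L^2$ proves both parts. ∎

## Appendix D. Proofs of Theorems 2 and 4: lower bounds

### D.1 A family of models

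Name three elements of $\mathcal S^2$ *hub*, *live* and *out*, and let $s_0=(1,\text{hub})$. The policy always plays one action. The other actions have fixed deterministic transitions.

From $s_0$, the next cell is $Z\sim\mu$. Then $W=\text{out}$ with probability $y(Z)$, and $W=\text{live}$ otherwise. The states $(z,\text{out})$ are absorbing, and all remaining states move to $s_0$. Only the $n$ samples at $s_0$ under the policy's action carry information about $(\mu,y)$.

Let $v(\theta)=1/(1-\gamma^2+\gamma^2\theta)$. The Bellman equation gives two formulas.

- For the reward $\mathbf 1\{s=s_0\}$, we have $V(s_0)=v(\theta^+)$, where $\theta^+=\max_{\nu\in\mathcal B(\mu)}\nu[y]$.
- For the reward $\mathbf 1\{s\ne s_0\}$, we have $V(s_0)=H-v(\theta^-)$, where $\theta^-=\min_{\nu\in\mathcal B(\mu)}\nu[y]$.

We use the first reward unless stated otherwise. Since $1-\gamma^2\le2/H$ and $\gamma\ge1/2$,
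$$v(\theta)-v(\theta+\Delta)\ge c\min\{H,H^2\Delta\}\qquad(0\le\theta\le1/H,\ \Delta\ge0). \tag{11}$$

For $\delta\le1$ we also have
$$\theta^+\ge\mu[y]+\sqrt\delta\,\|g\|_\mu,\qquad g=(y-\mu[y])_+. \tag{12}$$
To see this when $\|g\|_\mu>0$, take the law with density $1+\sqrt\delta(g-\mu[g])/\|g\|_\mu$ relative to $\mu$. This density is nonnegative, and $\mathrm{KL}\le\chi^2\le\delta$.

### D.2 Proof of Theorem 2

Let $\mu$ be uniform on $M=\lfloor1/p\rfloor$ cells, and let $y\equiv y_0=1/(2H)$. Then $\theta^+=y_0$. The empirical model belongs to the same family, with parameters $(\hat\mu,\hat y)$. By (12),
$$\hat\theta^+-y_0\ge\sqrt\delta\,\|(\hat y-y_0)_+\|_{\hat\mu}-2|\hat\mu[\hat y]-y_0|.$$
With probability at least $0.9$, $|\hat\mu[\hat y]-y_0|\le4\sqrt{y_0/n}$. With probability at least $0.9$, all cell counts satisfy $N_z\ge n/(2M)$.

Condition on such counts. The variables $X_z=N_z(\hat y(z)-y_0)_+^2$ are independent, and we claim that
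$$\mathbb EX_z\ge cy_0,\qquad \mathbb EX_z^2\le3y_0^2+y_0/N_z.$$
Let $a=N_zy_0$ and $D=\mathrm{Bin}(N_z,y_0)-a$. The second claim is the bound $\mathbb ED^4\le3a^2+a$. For the first, if $a\le1/2$, then $D\ge1/2$ with probability at least $a/2$. If $a>1/2$, Hölder's inequality gives
$$2\mathbb ED_+=\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge c\sqrt a.$$

By Chebyshev's inequality, $n\|(\hat y-y_0)_+\|_{\hat\mu}^2=\sum_zX_z\ge cMy_0$, except with probability at most $C/M+C/(ny_0)\le0.1$. Since $\delta M$ exceeds a large constant, $\hat\theta^+-y_0\ge c\sqrt{\delta/(Hnp)}$ with probability at least $1/2$. Now apply (11), noting that $\delta H\le1\le np$. ∎

### D.3 Proof of Theorem 4

**Upper bounds.** For $\delta H\le1/200$, use Theorem 3. Otherwise, use Theorem 1 in (a) and the trivial bound $H$ in (b). The failure event adds at most $H/n$ to the expected error.

For the lower bounds we use Le Cam's inequality. If two data laws have KL divergence at most $1/2$ and their values differ by $D$, the risk is at least $D/8$.

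**Construction 1 (An uncertain cell).** Let $\mu=(u,1-u)$, where $u=1$ or $u=\max\{p,1/n\}$. Let $y(2)=0$ and $q=\max_{\nu\in\mathcal B(\mu)}\nu(1)$. Then $\theta^+=q\,y(1)$. Compare the two values
$$y(1)=y_0:=\tfrac14\min\{1,1/(qH)\},\qquad y(1)=y_0+\tfrac12\min\{y_0,\sqrt{y_0/(nu)}\}.$$
Bounding the Bernoulli KL divergence by $\chi^2$ shows that the data laws have divergence at most $1/3$. By (11) and $nu\ge1$,
$$\mathfrak R_n(p)\ge c\min\Big\{H,\sqrt{H^3q\min\{1,qH\}/(nu)}\Big\}.$$
For $u=1$ we have $q=1$, so
$$\mathfrak R_n(p)\ge c\min\{H,\sqrt{H^3/n}\}. \tag{13}$$

For $u=\max\{p,1/n\}$, mix $\mu$ with weight $t$ on the point mass at cell 1. The mixture has divergence at most $t\log(1/u)$, so $q\ge d/\log n$. Hence
$$\mathfrak R_n(p)\ge\frac c{\log n}\min\Bigg\{H,\sqrt{\frac{d\min\{1,\delta H\}H^3}{\max\{1,np\}}}\Bigg\}. \tag{14}$$
When $np\le1$, this proves (3).

**Construction 2 (A cell that can just be removed).** It remains to obtain the term $\beta H^4$ in (a). If $\delta H\le1$ or $\beta=0$, then (13) covers it. So assume $2p\le\delta\le\log\frac1{3p}$. We use a threshold argument as in [6]. A term of this order also appears for joint balls in [17].

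Take the second reward and $y=(1,0)$. Compare
$$\mu(2)=e^{-\delta}\quad\text{and}\quad\mu(2)=e^{-\delta-t},\qquad t=\tfrac12\sqrt{(e^\delta-1)/n}\in\big[\tfrac1{2n},\tfrac12\big].$$
Both models lie in $\mathcal M(p)$. Their data laws have divergence at most $nt^2/(e^\delta-1)=1/4$.

In the first model, $\theta^-=0$. In the second, any feasible law $(\theta,1-\theta)$ satisfies
$$\delta\ge(1-\theta)(\delta+t)-\theta\log(e/\theta).$$
Since $\delta\le\log n$, this forces $\theta^-\ge ct/\log n$. Using (11) and $\beta\le(1+\delta)(e^\delta-1)$, we obtain
$$\mathfrak R_n(p)\ge c\min\{H,\sqrt{\beta H^4/n}\}/\log^{3/2}n.$$
Together with (13) and (14), this proves (a).

**Construction 3 (Many rarely observed cells).** It remains to obtain the last term of (2). By (3) and (13), we may assume $\delta H\le1$ and $n\ge2H$. Let
$$\ell=\lceil C\log n\rceil,\qquad C_2=12800,\qquad D=2+C_2\ell^2,\qquad M=\Big\lfloor\min\Big\{\frac{K-1}2,\frac n{2H}\Big\}\Big\rfloor.$$

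Form $M$ blocks of two cells. In block $i$, the cells have masses $u_i/(nD)$ and $(D-u_i)/(nD)$, and their $y$-values are $1/u_i$ and $0$. Here $u_i=1+C_2j_i^2$ for an integer $|j_i|\le\ell$. One further cell takes the remaining mass and has $y=0$.

These models lie in $\mathcal M(p)$ because $np\le c/L^2$. In all of them, $\mu[y]=\bar y:=M/(nD)$.

Define two priors by drawing the $j_i$ independently from $\mathrm{Bin}(2\ell,1/2)-\ell$, conditioned to be even or odd respectively. Every polynomial $Q$ of degree less than $2\ell$ satisfies $\sum_j(-1)^j\binom{2\ell}{\ell+j}Q(j)=0$. So the moments of $u_i$ of order less than $\ell$ agree under the two priors.

*The data laws are close.* The law of the samples' block labels does not depend on the $u_i$. Within block $i$, the three possible outcomes have probabilities $1/D$, $(u_i-1)/D$ and $(D-u_i)/D$, which are affine in $u_i$. Given the labels, the two mixture laws therefore coincide unless some block has at least $\ell$ samples. Their total variation distance is at most $M/\ell!\le0.1$.

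*The values are separated.* Let $b_0=\binom{2\ell}\ell4^{-\ell}\ge1/(2\sqrt\ell)$, and put
$$m_0=b_0\bar y\ge c\,\ell^{-5/2}\min\{K/n,1/H\}.$$
It suffices to show that $\mathfrak R_n(p)\ge cH^2\sqrt{\delta m_0}/\log n$. If $\delta>m_0/64$, this follows from (3). If $Mb_0<20$, then $m_0\le20/n$, and it follows from (13). Assume that neither case holds.

Under the odd prior,
$$\mathbb E\,\mu[y^2]=\bar y\,\mathbb E[1/u_1]\le2m_0\sum_{j\text{ odd}}\frac1{C_2j^2}\le\frac{5m_0}{C_2}.$$
By Markov's inequality and (F1), with probability at least $0.9$,
$$\theta^+\le\bar y+\tfrac18\sqrt{\delta m_0}+\delta\le\bar y+\tfrac14\sqrt{\delta m_0}\le1/H.$$

Under the even prior, the number of blocks with $j_i=0$ is $\mathrm{Bin}(M,2b_0)$. By Chebyshev's inequality, it is at least $Mb_0$ with probability at least $0.9$. In that case $\mu(y=1)\ge m_0$, and (12) gives
$$\theta^+\ge\bar y+\tfrac12\sqrt{\delta m_0}.$$

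By (11), the values on these two events are separated by $\Gamma\ge cH^2\sqrt{\delta m_0}$. Thresholding an estimator at the midpoint of the gap gives a test between the priors. The estimator's two probabilities of an error of at least $\Gamma/2$ must therefore sum to at least $1-0.1-0.2$. Hence $\mathfrak R_n(p)\ge c\Gamma$, which completes (b). ∎
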